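# An Area Law for Inductive Bias Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive bias complexity is the negative log of the fraction of interpolating hypotheses that generalize. We relate it to the area between the learning curve and the desired error. Let the target be drawn from any hypothesis space with finite second moment, and let the error be squared or 0–1. Let $A$ be the area for the Bayesian learning curve under white-noise observations. If the desired error must be met on average, by hypotheses that are representative of the space, then the information required lies between $A$ and $2A$. Both constants are optimal. The upper bound holds without representativeness, while the lower bound can fail. For a large suite of independent tasks, both bounds hold asymptotically for the original hard-threshold measure once a vanishing fraction of hypotheses is removed. For classifiers, labeled examples can replace white noise. A lower bound then holds even for noiseless labels, and label noise gives an upper bound whose constant depends on the noise and the number of classes. Finally, suppose the Bayesian cross-entropy curve follows a scaling law and at most half of the necessary data is available. Then the least information that any model class must supply matches the area under that curve up to a doubly logarithmic factor.

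## 1 Introduction

A learner that falls short of a desired test error can be given more data or a stronger inductive bias. Boopathy et al. (2023) proposed measuring the second resource by *inductive bias complexity*, the negative log of the fraction of hypotheses that generalize among those that fit the training set. They pictured a trade-off curve between this quantity and sample complexity. They estimated it for bandlimited functions by treating the interpolating set as a disk.

The trade-off for a general hypothesis space has been known only loosely. The measure concerns exponentially rare hypotheses, while a learning curve describes typical ones. Classical inequalities connect the two up to a constant factor in the error. That factor is expensive when learning is slow. If the error decays as $n^{-\alpha}$, halving it takes $2^{1/\alpha}$ times more data, and $1/\alpha$ is expected to grow linearly with the intrinsic dimension of the inputs (Sharma & Kaplan, 2022).

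In this paper, we compare the two resources at the *same* error level. The answer is the area between the learning curve and that level, starting from the data already in hand. Throughout, the target is drawn from the hypothesis space and learning curves are Bayesian. Our contributions are:

- We prove that an averaged form of inductive bias complexity, restricted to representative hypotheses, lies between one and two times the area under the white-noise learning curve (Theorem 1). The only assumption on the space is a finite second moment, and both constants are optimal.
- We transfer these bounds to the original definition for large suites of independent tasks, after removing a vanishing fraction of hypotheses (Theorem 2).
- For classification, we compare the white-noise area with the area under the ordinary 0–1 learning curve. The comparison is two-sided when labels are noisy (Theorem 3).
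- For cross-entropy loss under a scaling law, we minimize over all model classes. With at most half of the necessary data, the minimum matches the area up to a doubly logarithmic factor, even for noiseless labels (Theorem 4).

## 2 Related Work

### 2.1 Volumes of Hypotheses and Learning Curves

Statistical mechanics derives learning curves from the volume of hypotheses at each error level (Haussler et al., 1996). Boopathy et al. (2024) estimate this volume by fitting a parametric tail to sampled errors. Chen & El Alaoui (2026) study its exponential rate for linear classifiers on Gaussian data. Rubin et al. (2025) use prior volumes to bound the sample complexity of Bayesian networks from below.

The closest general results are due to Haussler & Opper (1997) and Barron (1998); Jeon & Van Roy (2022) give a rate–distortion form. In the notation of Section 3, the Haussler–Opper inequalities say that $A(2\varepsilon)\le I(\varepsilon)\le A(\varepsilon/2)$. Sampling from the posterior gives the further upper bound $J(s)$, the whole area down to error zero up to the amount of data $s$ at which the curve reaches $\varepsilon$.

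For an ideal power law with $\alpha<1$, we have $A(2\varepsilon)=2^{1-1/\alpha}A(\varepsilon)$ and $J(s)=A(\varepsilon)/\alpha$. At $\alpha=1/12$ these differ by a factor of about $25{,}000$. For the representative complexity, Theorem 1 replaces this factor by $2$.

### 2.2 Information-theoretic Measures of Model Content

The area under a loss curve is a prequential code length (Blier & Ollivier, 2018). The part above the final loss has been proposed as a measure of difficulty (Whitney et al., 2020) and as a heuristic estimate of the information in a model (Finzi et al., 2026). Theorem 4 justifies this estimate for Bayesian curves that obey a scaling law. Its proof trains a student on synthetic data, as does the requential code of Finzi et al. It is also related to the decomposition of a measure by conditioning on some coordinates (Austin, 2020).

Without training data, our representative complexity is the rate–distortion function with perfect realism (Blau & Michaeli, 2019). Theis et al. (2022) bound that function from above using a Gaussian channel. Theorem 1 determines it within a factor of two from the denoising error of the source. The channel comparison behind Theorem 3 follows the $\chi^2$ view of the "less noisy" order (Makur & Polyanskiy, 2018).

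## 3 Measuring Inductive Bias by the Learning Curve

Section 3.1 gives the definitions and Section 3.2 states the area law. Sections 3.3–3.5 treat hard thresholds, labeled examples and arbitrary model classes. Logarithms are natural, and $\mathrm{MI}$ denotes mutual information.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\theta^*,\ S,\ \pi_S$ | Target, training set, posterior |
| $\tilde I(\varepsilon)$ | Inductive bias complexity with a hard error threshold |
| $I(\varepsilon),\ I^{\rm rep}(\varepsilon)$ | Averaged and representative complexities |
| $\ell(s),\ A(\varepsilon)$ | White-noise learning curve and its area above $\varepsilon$ |
| $J(s)$ | Information in white-noise data of amount $s$ |

### 3.1 Formal Definitions

A *hypothesis space* is a probability measure with finite second moment on a real separable Hilbert space $\mathcal H$. The target $\theta^*$ is drawn from it. The test error of a hypothesis $\theta$ is
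$$e(\theta,\theta^*)=\tfrac12|\theta-\theta^*|^2 .$$
If $\mathcal H=L^2(p;\mathbb R^K)$ for a test distribution $p$, this is half the squared error. For classifiers with one-hot outputs, it is exactly the probability of disagreement. The hypothesis space may be, for example, the law of a randomly initialized classifier of any architecture.

The training set $S$ is any random element of a standard Borel space, jointly distributed with $\theta^*$. We write $\pi_S$ for the posterior. For noiseless labels, $\pi_S$ is the hypothesis space conditioned on interpolating $S$. The measure of Boopathy et al. (2023) is then
$$\tilde I(\varepsilon)=-\log\pi_S\{\theta:\ e(\theta,\theta^*)\le\varepsilon\}.$$
This equals $\mathrm{KL}(Q\|\pi_S)$, where $Q$ is $\pi_S$ conditioned on generalizing. Learning curves report mean errors, so we also impose the error constraint on average.

**Definition 1.** A *bias* is a probability measure $Q$ on $\mathcal H$ that depends measurably on $(\theta^*,S)$. Its *information* is $\mathbb E\,\mathrm{KL}(Q\|\pi_S)$ and its *error* is $\mathbb E\int e(\theta,\theta^*)\,Q(d\theta)$. It is *representative* if $\mathbb E[Q\mid S]=\pi_S$. Let $I(\varepsilon)$ be the infimum of the information over biases with error at most $\varepsilon$. Let $I^{\rm rep}(\varepsilon)$ be the same infimum over representative biases.

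Clearly $I(\varepsilon)\le\mathbb E\tilde I(\varepsilon)$ and $I(\varepsilon)\le I^{\rm rep}(\varepsilon)$. Under a representative bias, an observer who knows $S$ but not the target cannot distinguish the selected hypothesis from a random interpolator. This prevents the bias from steering all targets to a few exceptional hypotheses.

**Definition 2.** *White-noise data of amount $s$* is $Y_s=s\theta^*+B_s$. The coordinates of $B$ in an orthonormal basis are independent Brownian motions, independent of $(\theta^*,S)$. The *learning curve* and its *area above $\varepsilon$* are
$$\ell(s)=\mathbb E\big|\theta^*-\mathbb E[\theta^*\mid S,Y_s]\big|^2,\qquad A(\varepsilon)=\frac12\int_0^\infty(\ell(s)-\varepsilon)_+\,ds .$$

This is the usual idealization of $s\sigma^2$ regression examples with noise variance $\sigma^2$. The value $\ell(s)$ is also the expected test error of a hypothesis drawn from the posterior given $(S,Y_s)$. It decreases to zero. By the I-MMSE formula (Appendix A),
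$$J(s):=\mathrm{MI}(\theta^*;Y_s\mid S)=\frac12\int_0^s\ell(r)\,dr,\qquad A(\varepsilon)=\max_{s\ge0}\Big[J(s)-\frac{s\varepsilon}2\Big].\tag{1}$$

### 3.2 The Area Law

Call a measure *homogeneous* if the isometries of $\mathcal H$ that preserve it act transitively on its support. The uniform measure on a sphere is an example.

**Theorem 1.** *For every hypothesis space, every training set and every $\varepsilon>0$,*
$$A(\varepsilon)\le I^{\rm rep}(\varepsilon)\le 2A(\varepsilon).$$
*Neither constant can be improved. Without representativeness,*
$$A(2\varepsilon)\le I(\varepsilon)\le 2A(\varepsilon).$$
*If $\pi_S$ is almost surely Gaussian, or almost surely homogeneous, then also $I(\varepsilon)\ge A(\varepsilon)$.*

See Appendix B for the proof and Appendix F for sharpness. The bound $A(2\varepsilon)\le I(\varepsilon)$ is the classical one, and its factor $2$ cannot be reduced in general. The Gaussian case covers regression with Gaussian process priors, including infinitely wide networks.

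Both new inequalities come from one construction. We split white-noise data into a predictable drift and an innovation. Deleting the drift produces pure noise that is still correlated with the hypothesis, which gives the lower bound. Doubling the drift gives the change of measure needed for the upper bound.

### 3.3 Returning to Hard Thresholds

Let $P_\theta^s$ be the law of $s\theta+B_s$, and define
$$F_\theta(s)=\mathrm{KL}\Big(P^s_\theta\,\Big\|\int P^s_{\theta'}\,\pi_S(d\theta')\Big).$$
This is the cumulative excess log loss of the Bayesian learner when the target is $\theta$. It measures how hard $\theta$ is to learn, and $\mathbb E F_{\theta^*}(s)=J(s)$.

**Theorem 2.** *Let $\varepsilon>0$ and $A=A(\varepsilon)$.*

*(a) For almost every $S$, every target $\theta^*$, and all $s>0$ and $u\in\mathbb R$,*
$$-\log\pi_S\{\theta:\ e(\theta,\theta^*)\le\varepsilon,\ F_\theta(s)\ge u\}\ \ge\ \tfrac12\big(F_{\theta^*}(s)+u-s\varepsilon\big).$$

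*(b) There is a random threshold $\hat\varepsilon$ with $\mathbb E\hat\varepsilon\le\varepsilon$ and*
$$\mathbb E\tilde I(\hat\varepsilon)\le2A+\log(4A+2)+2 .$$

*(c) Take $M$ independent copies $(\theta_i^*,S_i)$ of the task. Let $\Pi=\bigotimes_i\pi_{S_i}$, and let $\bar e$ be the test error averaged over the tasks. For every $\delta>0$ there are sets $T_M$, depending only on the training sets, such that $\Pi(T_M)\to1$ in probability and, with probability tending to one,*
$$A-\delta\ \le\ -\frac1M\log\Pi(\bar e\le\varepsilon\mid T_M)\ \le\ 2A+\delta .$$

See Appendix C for the proof. At the maximizer in (1), the right side of (a) equals $A$ when $F_{\theta^*}(s)=u=J(s)$. So for a target of average difficulty, $\tilde I$ can be much smaller than $A$ only because of hypotheses that are much easier to learn than the target.

### 3.4 Learning Curves from Labeled Examples

Now let the hypotheses be classifiers with $K\ge2$ classes. Beyond $S$, the learner receives independent examples with inputs drawn from $p$. Each label is replaced by a uniformly random class with probability $\eta\in[0,1)$. Let $\ell_k$ be the expected test error of a posterior draw given $S$ and $k$ such examples, and put
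$$A_\eta=\sum_{k\ge0}(\ell_k-\varepsilon)_+ .$$
When all labels are noiseless, $\ell_k$ is the learning curve of a random interpolator.

**Theorem 3.** *For every $\varepsilon>0$ and $\eta\in[0,1)$,*
$$I^{\rm rep}(\varepsilon)\ge A(\varepsilon)\ge(1-\eta)^2\big(A_\eta-\sqrt{A_\eta}\big).$$
*If $\eta>0$, then also*
$$I^{\rm rep}(\varepsilon)\le2A(\varepsilon)\le c_\eta(1-\eta)^2A_\eta ,$$
*where $c_\eta=2/(\eta(2-\eta))$ for $K=2$ and $c_\eta=K/\eta$ otherwise.*

See Appendix D for the proof. For binary labels flipped with probability $1/4$, the complexity lies between $(A_\eta-\sqrt{A_\eta})/4$ and $2A_\eta/3$. Only the additional examples need to be noisy. The training set $S$ can be noiseless.

### 3.5 Minimizing over Model Classes

So far the selected hypothesis has come from the same space as the target. A designer may use any model class, so we now remove this restriction.

Let $\theta^*$ be a random map from inputs to distributions on $K\ge2$ labels, possibly point masses. Examples are drawn independently with $x\sim p$ and $y\sim\theta^*(x)$, and $S$ consists of $n$ of them. Let $L_k$ be the expected cross-entropy of the Bayesian predictor after $k$ examples. Define
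$$R(n,\varepsilon)=\inf_f\mathrm{MI}(\theta^*;f\mid S),\qquad A_{\log}(n,\varepsilon)=\sum_{k\ge n}(L_k-\varepsilon)_+ .$$
The infimum is over random predictors $f$, generated from $(\theta^*,S)$, whose expected cross-entropy on a fresh example is at most $\varepsilon$.

If $Q$ is the conditional law of $f$, then $\mathrm{MI}(\theta^*;f\mid S)=\min_{\nu_S}\mathbb E\,\mathrm{KL}(Q\|\nu_S)$. Thus $R$ is the averaged complexity minimized over all reference spaces $\nu_S$.

**Theorem 4.** *We always have $R(n,\varepsilon)\ge A_{\log}(n,\varepsilon)$. Let $N\ge1$ and $n\le N/2$. Suppose that for some $\gamma>0$, $\alpha\in(0,1]$ and $\kappa\ge1$,*
$$\gamma k^{-1-\alpha}\le L_{k-1}-L_k\le\kappa\gamma k^{-1-\alpha}\qquad\text{for all }k>N/2.\tag{2}$$
*Put $a=\gamma N^{-\alpha}$. Then*
$$R(n,L_N)\le C_\kappa\log\!\big(2+\log(K+K/a)\big)\,A_{\log}(n,L_N),$$
*where $C_\kappa$ depends only on $\kappa$.*

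See Appendix E for the proof. The lower bound is the standard two-part coding inequality. The upper bound is new, and its constant does not deteriorate as $\alpha\to0$.

## 4 Trends of Task Difficulty

**Varying training data.** In the setting of Theorem 3, let $S$ consist of $n\ge1$ examples with the same noise rate. Suppose that the error after $k$ examples in total is $c_0+ck^{-\alpha}$ for $n\le k\le N$, and that it equals $\varepsilon$ at $k=N$. Comparing the sum with an integral gives
$$\big|A_\eta-\alpha cN^{1-\alpha}\,\Psi_\alpha(n/N)\big|\le1,\qquad\Psi_\alpha(x)=\int_x^1\frac{u^{-\alpha}-1}{\alpha}\,du .$$
For $\eta>0$ and large areas, $\Psi_\alpha$ is therefore the trade-off curve between data and representative inductive bias, up to the constants in Theorem 3. As $\alpha\to0$ it tends to
$$\Psi_0(x)=1-x+x\log x .$$
In this limit, one percent of the necessary data removes about 6% of the area, and half of it removes about 85%. Boopathy et al. (2023) found that data barely changes their estimate, which is what this curve predicts when $n\ll N$.

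**Varying intrinsic dimension.** Suppose that $c_0=0$ and $\alpha=4/m$ in intrinsic dimension $m$, as proposed by Sharma & Kaplan (2022). Then $N=(c/\varepsilon)^{m/4}$. For fixed $\varepsilon<c$ and $n\le N/2$, the area is exponential in $m$. Reaching this conclusion requires no assumption on the shape of the interpolating set.

**Using other learners.** Averaged over targets, no predictor has smaller squared error than the posterior mean. The upper bounds in Theorems 1 and 3 therefore remain valid with the averaged curve $\mathbb E|\hat\theta-\theta^*|^2$ of any learning algorithm in place of the Bayesian curve.

## 5 Discussion

Inductive bias complexity was introduced as an alternative to sample complexity. By (1), its representative form is within a factor of two of a Legendre transform of the cumulative learning curve. A volume too small to estimate by sampling can thus be bounded on both sides using mean errors alone.

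The results have limits. Apart from Theorem 2(a), they concern targets drawn from the hypothesis space. The two-sided law is false for the unmodified hard-threshold measure on a single task, as Appendix F shows. We do not know whether the doubly logarithmic factor in Theorem 4 is necessary. All statements concern information and do not address computation.

## References

- Austin, T. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- Barron, A. R. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
- Blau, Y. and Michaeli, T. Rethinking lossy compression: the rate-distortion-perception tradeoff. *ICML*, 2019.
- Blier, L. and Ollivier, Y. The description length of deep learning models. *NeurIPS*, 2018.
- Boopathy, A., Liu, K., Hwang, J., Ge, S., Mohammedsaleh, A., and Fiete, I. Model-agnostic measure of generalization difficulty. *ICML*, 2023.
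- Boopathy, A., Yue, W., Hwang, J., Iyer, A., and Fiete, I. Towards exact computation of inductive bias. *IJCAI*, 2024.
- Chen, A. Y. and El Alaoui, A. How abundant are good interpolators? arXiv:2606.06469, 2026.
- Duncan, T. E. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.
- Finzi, M. et al. From entropy to epiplexity: rethinking information for computationally bounded intelligence. Preprint, 2026.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Haussler, D., Kearns, M., Seung, H. S., and Tishby, N. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 1996.
- Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- Jeon, H. J. and Van Roy, B. An information-theoretic framework for deep learning. *NeurIPS*, 2022.
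- Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- Liptser, R. S. and Shiryaev, A. N. *Statistics of Random Processes I*. Springer, 2001.
- Makur, A. and Polyanskiy, Y. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.
- Rubin, N., Davidovich, O., and Ringel, Z. Mitigating the curse of detail: scaling arguments for feature learning and sample complexity. arXiv:2512.04165, 2025.
- Sharma, U. and Kaplan, J. Scaling laws from the data manifold dimension. *JMLR*, 2022.
- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.
- Theis, L., Salimans, T., Hoffman, M. D., and Mentzer, F. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- Whitney, W. F., Song, M. J., Brandfonbrener, D., Altosaar, J., and Cho, K. Evaluating representations by the complexity of learning low-loss predictors. arXiv:2009.07368, 2020.

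## A Standard Tools

**Variational inequality.** For probability measures $Q$ and $\pi$, and $h$ either nonnegative or $Q$-integrable,
$$\log\int e^h\,d\pi\ge\int h\,dQ-\mathrm{KL}(Q\|\pi).\tag{3}$$

**Filtering.** Let $X\in\mathbb R^d$ be square integrable and independent of a Brownian motion $B$. Put $Y_r=rX+B_r$ and $m_r=\mathbb E[X\mid Y_r]$. The value $Y_r$ is sufficient for the path up to time $r$. We use the following facts.

1. The innovation $W_r=Y_r-\int_0^rm_t\,dt$ is a Brownian motion in the filtration of $Y$. If $g$ is bounded and $(g,X)$ is independent of $B$, then $d\,\mathbb E[g\mid Y_r]=\langle\mathrm{Cov}(g,X\mid Y_r),dW_r\rangle$ (Liptser & Shiryaev, 2001, Chapters 7–8).
2. $\mathrm{MI}(X;(Y_r)_{r\le s})=\mathrm{MI}(X;Y_s)=\frac12\int_0^s\mathbb E|X-m_r|^2dr$ (Duncan, 1970; Guo et al., 2005).
3. For an adapted drift $b$, the law of $W_s+\int_0^sb_r\,dr$ has relative entropy at most $\frac12\int_0^s\mathbb E|b_r|^2dr$ with respect to $N(0,s\,\mathrm{Id})$ (Lehec, 2013).

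**Infinite dimensions.** Let $\Gamma_d$ be the projection onto the first $d$ coordinates. Relative entropy is the increasing limit of its restrictions to a generating filtration. Hence $J(s)$ and $F_\theta(s)$ are the increasing limits of the same quantities for the projected hypotheses.

By martingale convergence, the error in estimating $\Gamma_d\theta^*$ from $(S,\Gamma_dY_s)$ tends to $\ell(s)$. It is bounded by $\mathbb E|\theta^*|^2$. Fact 2 therefore gives the first identity in (1). The second follows because $\ell$ is nonincreasing and $\ell(s)\le d/s+\mathbb E|\theta^*-\Gamma_d\theta^*|^2$ for every $d$, so that $\ell(s)\to0$.

## B Proof of Theorem 1

**Lemma 5 (rescaling the drift).** *Let $X\in\mathbb R^d$ be square integrable and let $s>0$. Put $j=\mathrm{MI}(X;Y_s)$ and $v=\frac s2\mathbb E|X|^2-j$. For each $\beta\in\mathbb R$ there is a square-integrable random vector $U$ with*
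$$\mathrm{MI}(X;U)\le j,\qquad\mathbb E\langle X,U\rangle=2j+2\beta v,\qquad\mathrm{KL}\big(\mathrm{law}(U)\,\|\,N(0,s\,\mathrm{Id})\big)\le\beta^2v .$$

*Proof.* Set
$$U=W_s+\beta\int_0^sm_r\,dr=Y_s+(\beta-1)\int_0^sm_r\,dr .$$
This is a function of the path of $Y$, which gives the first claim. Fact 2 shows that $\int_0^s\mathbb E|m_r|^2dr=2v$. The second claim follows from $\mathbb E\langle X,Y_s\rangle=2j+2v$ and $\mathbb E\langle X,m_r\rangle=\mathbb E|m_r|^2$. The third is Fact 3. ∎

**Lemma 6 (deleting the drift).** *Fix $S$ such that $\pi=\pi_S$ has finite second moment. For every $\theta^*\in\mathcal H$, every probability measure $Q$ and every $s>0$,*
$$F_{\theta^*}(s)+\int F_\theta(s)\,Q(d\theta)\le s\int e(\theta,\theta^*)\,Q(d\theta)+2\,\mathrm{KL}(Q\|\pi),\tag{4}$$
$$F_{\theta^*}(s)\le s\int e(\theta,\theta^*)\,Q(d\theta)+\mathrm{KL}(Q\|\pi).\tag{5}$$

*Proof.* We may assume that the right sides are finite. Projection by $\Gamma_d$ does not increase them. By monotone convergence, we may therefore assume $\mathcal H=\mathbb R^d$.

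Apply Lemma 5 to $X\sim Q$ with $\beta=0$. Then $U\sim N(0,s\,\mathrm{Id})$, so the Gaussian likelihood ratio gives
$$F_{\theta^*}(s)=-\mathbb E\log\int\exp\big(\langle\theta-\theta^*,U\rangle-s\,e(\theta,\theta^*)\big)\,\pi(d\theta).$$
For each value of $U$, apply (3) with the conditional law of $X$ given $U$. The mean relative entropy of this law with respect to $\pi$ is $\mathrm{MI}(X;U)+\mathrm{KL}(Q\|\pi)$. Also $\mathbb E\langle X-\theta^*,U\rangle=2j$ and $\mathrm{MI}(X;U)\le j$. Hence
$$F_{\theta^*}(s)\le s\int e\,dQ+\mathrm{KL}(Q\|\pi)-j .$$
This proves (5). By the chain rule and data processing,
$$\int F_\theta(s)\,dQ=j+\mathrm{KL}\Big(\int P^s_\theta\,dQ\,\Big\|\int P^s_\theta\,d\pi\Big)\le j+\mathrm{KL}(Q\|\pi).$$
Adding the last two displays proves (4). ∎

**Lemma 7 (doubling the drift).** *For every $s\ge0$, the infimum of $(\text{information})+s\cdot(\text{error})$ over representative biases is at most $2J(s)$.*

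*Proof.* For $s=0$, take $Q=\pi_S$. Now let $s>0$. Put $X=\Gamma_d\theta^*$ and $\hat X=q(X)$, where $q:\mathbb R^d\to\mathbb R^d$ is Borel with finite range. Condition on $S$. Let $x_i$ be the values of $\hat X$ that have positive probabilities $w_i$.

*The coupling.* We use symmetric matrix scaling (Sinkhorn, 1964). For a vector $\phi$, put
$$\rho_{ik}=w_iw_k\exp\big(\phi_i+\phi_k-\tfrac s2|x_i-x_k|^2\big).$$
The diagonal terms make $\sum_{i,k}\rho_{ik}-2\sum_iw_i\phi_i$ strictly convex and coercive in $\phi$. Let $\phi$ be its unique minimizer, which is measurable in $S$. The first-order conditions say that both marginals of $\rho$ equal $w$. Consequently
$$\sum_{i,k}\rho_{ik}\Big(\log\frac{\rho_{ik}}{w_iw_k}+\frac s2|x_i-x_k|^2\Big)=2\sum_iw_i\phi_i .\tag{6}$$

*Its cost.* Define
$$Z(u)=\sum_iw_i\exp\big(\phi_i-s|x_i|^2+\langle x_i,u\rangle\big).$$
For $G\sim N(0,s\,\mathrm{Id})$, the parallelogram identity gives $\mathbb EZ(G)^2=\sum_{i,k}\rho_{ik}=1$.

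Apply Lemma 5 to $X$ with $\beta=2$. Use (3) first with the law of $U$, and then with the conditional law of $\hat X$ given $U$. Since $\mathrm{MI}(\hat X;U)\le j$, we obtain
$$0=\log\mathbb EZ(G)^2\ge2\,\mathbb E\log Z(U)-4v\ge2\Big(\sum_iw_i\phi_i-s\,\mathbb E|\hat X|^2+\mathbb E\langle\hat X,U\rangle-j\Big)-4v .$$
Now $\mathbb E\langle X,U\rangle-s\,\mathbb E|X|^2=2v$, so the terms in $v$ cancel:
$$2\sum_iw_i\phi_i\le2j+2\,\mathbb E\big[s|\hat X|^2-s|X|^2+\langle X-\hat X,U\rangle\big].\tag{7}$$
Average over $S$. The mean of $j$ is at most $J(s)$. The vector $U$ is square integrable and does not depend on $q$. So for fixed $d$, the last term of (7) tends to zero as $\hat X\to X$ in $L^2$.

*The bias.* If $\hat X=x_i$, choose $k$ with probability $\rho_{ik}/w_i$. Then draw $\theta$ from $\pi_S$ conditioned on $q(\Gamma_d\theta)=x_k$. This bias is representative, and its information is the mean of $\sum\rho_{ik}\log(\rho_{ik}/w_iw_k)$.

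Both $\theta$ and $\theta^*$ lie at $L^2$ distance $\|\theta^*-\hat X\|_{L^2}$ from their quantized values. Taking $d$ large and then $q$ fine therefore makes the error arbitrarily close to the mean of $\frac12\sum\rho_{ik}|x_i-x_k|^2$. Equations (6) and (7) complete the proof. ∎

*Proof of Theorem 1.* Let $Q$ be a representative bias with error at most $\varepsilon$ and information $i$. Both terms on the left of (4) have mean $J(s)$. Hence $i\ge J(s)-s\varepsilon/2$ for all $s$, and (1) gives $i\ge A(\varepsilon)$. For an arbitrary bias, (5) gives $i\ge J(s)-s\varepsilon$, and so $i\ge A(2\varepsilon)$.

The function $I^{\rm rep}$ is nonincreasing, and it is convex because biases can be mixed. It is finite on $(0,\infty)$ by Lemma 7, since $J(s)/s\to0$. So it has a supporting line at $\varepsilon$, with some slope $-s\le0$. Lemma 7 then gives
$$I^{\rm rep}(\varepsilon)+s\varepsilon\le2J(s).$$
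By (1), $I(\varepsilon)\le I^{\rm rep}(\varepsilon)\le2A(\varepsilon)$.

If $\pi_S$ is homogeneous, then $F_\theta(s)$ is constant on its support, because the white-noise experiment is invariant under isometries. The argument from (4) then applies to every bias of finite information.

Finally, let $\pi_S$ be Gaussian with covariance eigenvalues $\lambda_k$. By (3), every bias with error at most $\varepsilon$ and information $i$ satisfies, for $t\ge0$,
$$i+t\varepsilon\ge-\mathbb E\log\int e^{-t\,e(\theta,\theta^*)}\pi_S(d\theta)=\frac12\,\mathbb E\sum_k\Big[\log(1+t\lambda_k)+\frac{t\lambda_k}{1+t\lambda_k}\Big].$$
Using $z\ge\log(1+z)$, the right side is at least $\frac12\mathbb E\sum_k\log(1+2t\lambda_k)=J(2t)$. Hence $i\ge A(\varepsilon)$. ∎

## C Proof of Theorem 2

**Part (a).** If the set has positive measure, apply (4) with $Q$ equal to $\pi_S$ conditioned on that set. Otherwise there is nothing to prove.

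**Part (b).** Take a bias $Q$ with error at most $\varepsilon$ and finite information $i$. Draw $\theta\sim Q$, and put $\hat\varepsilon=e(\theta,\theta^*)$ and $y=\mathbb E\tilde I(\hat\varepsilon)$.

For fixed $(\theta^*,S)$, the function $V(\theta)=\exp(-\tilde I(e(\theta,\theta^*)))$ is a distribution function evaluated at its own random variable. Thus $\pi_S(V\le z)\le z$, and $\int V^{-\lambda}d\pi_S\le1/(1-\lambda)$ for $0<\lambda<1$. By (3),
$$\lambda y\le i-\log(1-\lambda).$$
Taking $\lambda=1/2$ gives $y\le2i+2$. If $y>1$, taking $\lambda=1-1/y$ gives $y\le i+1+\log y$. In either case $y\le i+1+\log(2i+2)$. By Theorem 1, we can make $i$ smaller than any number exceeding $2A$, which proves the claim.

**Part (c).** Let $s$ attain the maximum in (1), and set
$$T_M=\Big\{\theta:\ \sum_iF_{\theta_i}(s)\ge M\big(J(s)-\delta/2\big)\Big\}.$$
By the law of large numbers, the target lies in $T_M$ with probability tending to one. Its conditional law is $\Pi$, so $\Pi(T_M)\to1$ in probability.

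If $s=0$, then $A=0$ and the lower bound is trivial. Otherwise apply (a) in the direct sum of $M$ copies of $\mathcal H$, where both $e$ and $F$ are additive. For a target in $T_M$, this gives
$$-\log\Pi(\{\bar e\le\varepsilon\}\cap T_M)\ge M(A-\delta/2).$$
Dividing the probability by $\Pi(T_M)$ proves the lower bound.

The function $A$ is convex and finite on $(0,\infty)$, and hence continuous. So there is a representative bias with error below $\varepsilon$ and information below $2A+\delta/2$. Let $Q$ be the product of its $M$ copies and draw $\theta\sim Q$. With probability tending to one, three events hold:

- $\bar e\le\varepsilon$, by the law of large numbers;
- $\log\frac{dQ}{d\Pi}(\theta)\le M(2A+\delta/2)$, for the same reason;
- $\theta\in T_M$, by representativeness.

With probability tending to one over targets and training sets, their intersection has $Q$-measure at least $1/2$. In that case
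$$\Pi(\{\bar e\le\varepsilon\}\cap T_M)\ge\tfrac12e^{-M(2A+\delta/2)},$$
which proves the upper bound. ∎

## D Proof of Theorem 3

Let $V_k(s)$ be the mean posterior variance of $\theta^*$ given $S$, $k$ further examples and $Y_s$. Then $V_0(s)=\ell(s)$ and $V_k(0)=\ell_k$. Let $\Sigma$ be the posterior covariance operator given these data, and put $h_k(s)=\mathbb E\|\Sigma\|_{\rm HS}^2$.

**The value of white noise.** The function $V_k$ is absolutely continuous, with $V_k'=-h_k$ almost everywhere. To see this, first observe only $\Gamma_dY$. Fact 1 and the Itô isometry give the integrated identity, with the corresponding covariance multiplied by $\Gamma_d$. Now let $d\to\infty$. The conditional means of $\theta^*$ and $\theta^*\otimes\theta^*$ converge by martingale convergence. Since $|\theta^*|=1$, bounded convergence applies.

**The value of one example.** Condition on the data, and let $g$ be a coordinate of $\theta^*$. Put $c(x)=\mathrm{Cov}(g,\theta^*(x))\in\mathbb R^K$. Let $r_y(x)$ be the predictive probability of the noisy label $y$.

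By Bayes' rule, a new example $(x,y)$ changes the posterior mean of $g$ by $(1-\eta)c_y(x)/r_y(x)$. The variance of $g$ therefore falls on average by
$$(1-\eta)^2\int\sum_y\frac{c_y(x)^2}{r_y(x)}\,p(dx).$$
Terms with $r_y=0$ have $c_y=0$ and are omitted.

Since $\sum_yc_y=0$, each $|c_y|$ is at most $\frac12\|c\|_1$. By Cauchy–Schwarz,
$$\sum_yc_y^2/r_y\ge\|c\|_1^2\ge2\|c\|_2^2 .$$
For $\eta>0$, the bound $r_y\ge\eta/K$ gives $\sum_yc_y^2/r_y\le(K/\eta)\|c\|_2^2$. For $K=2$, the sum equals $\|c\|_2^2/(2r_1r_2)$, and $r_1r_2\ge\eta(2-\eta)/4$.

Summing $\int\|c\|_2^2\,dp$ over all coordinates $g$ gives $\|\Sigma\|_{\rm HS}^2$. With $a_-=2(1-\eta)^2$ and $a_+=c_\eta(1-\eta)^2$, we conclude that
$$a_-h_k\le V_k-V_{k+1}\le a_+h_k .\tag{8}$$
Statements involving $a_+$ assume $\eta>0$.

**Exchanging the two.** Let $\xi_t$ be Poisson with mean $t$, and put $\bar\ell(t)=\mathbb E\ell_{\xi_t}$. For $a>0$, the function $u\mapsto\mathbb EV_{\xi_{t-u}}(au)$ is absolutely continuous on $[0,t]$. Its derivative is
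$$\sum_k\mathbb P(\xi_{t-u}=k)\,(V_k-V_{k+1}-ah_k)(au).$$
By (8), this is nonnegative for $a=a_-$ and nonpositive for $a=a_+$. Comparing the endpoints gives
$$\ell(a_+t)\le\bar\ell(t)\le\ell(a_-t).$$
In particular $\ell_k\to0$. Writing $\bar A=\int_0^\infty(\bar\ell(t)-\varepsilon)_+dt$, we obtain
$$\tfrac{a_-}2\bar A\le A(\varepsilon)\le\tfrac{a_+}2\bar A .$$

**Fixed sample sizes.** It remains to show that $A_\eta-\sqrt{A_\eta}\le\bar A\le A_\eta$. The upper bound follows from Jensen's inequality and $\int_0^\infty\mathbb P(\xi_t=k)\,dt=1$.

For the lower bound, we may assume $A_\eta\ge1$. Let $N$ be the first index with $\ell_N\le\varepsilon$. Put $\delta=1/(2\sqrt{A_\eta})$, $T=(1-\delta)N$ and $z=\mathbb E(\xi_T-N)_+$. The inequality $(x-b)_+\le x^2/(4b)$ gives $z\le T/(4\delta N)\le1/(4\delta)$. Then
$$\bar A\ge\int_0^T(\bar\ell-\varepsilon)\,dt=\sum_k(\ell_k-\varepsilon)\,\mathbb P(\xi_T>k)\ge\frac{A_\eta}N(T-z)-\varepsilon z .$$
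The last step uses Chebyshev's sum inequality for $k<N$, where both factors are nonincreasing, and $\ell_k\ge0$ for $k\ge N$. Since $A_\eta/N+\varepsilon\le1$, the right side is at least
$$(1-\delta)A_\eta-\frac1{4\delta}=A_\eta-\sqrt{A_\eta}.$$
Theorem 1 completes the proof. ∎

## E Proof of Theorem 4

**Lower bound.** Let $f$ be feasible, and draw $k$ fresh examples. Given $S$ and their inputs, their labels have entropy $L_n+\dots+L_{n+k-1}$. Conditioning also on $f$ lowers this entropy by at most $\mathrm{MI}(\theta^*;f\mid S)$, and leaves at most $k\varepsilon$. Taking the supremum over $k$ proves the claim.

**A triangle inequality.** Let $P$, $P'$ and $f$ be probability vectors with $f_y\ge e^{2-\lambda}$ for all $y$. We claim that
$$\sqrt{\mathrm{KL}(P\|f)}\le\sqrt{\mathrm{KL}(P'\|f)}+\sqrt{\lambda\,\mathrm{KL}(P'\|P)} .\tag{9}$$
Put $\psi(z)=(z^2\log z^2-z^2+1)^{1/2}$. Then $\sqrt{\mathrm{KL}(P\|f)}$ is the Euclidean norm of the vector with entries $\sqrt{f_y}\,\psi(\sqrt{P_y/f_y})$.

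For $z^2=e^t$ with $t\ne0$,
$$\psi'(z)^2=\frac{t^2}{t-1+e^{-t}}\le2+t_+ .$$
This follows from $e^{-t}\ge1-t+t^2/2$ for $t\le0$, and from $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$. Thus $\psi$ is $\sqrt\lambda$-Lipschitz on the range $z^2\le e^{\lambda-2}$. The Euclidean triangle inequality and the Hellinger bound $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P'\|P)$ now give (9).

**The predictor.** Set
$$N'=\lceil e^{5\kappa}\rceil(N+1),\qquad b=\gamma N'^{-\alpha},\qquad\lambda=2+\log(K+K/b),\qquad u=\lceil\lambda^2\rceil N'.$$
Draw a set $D$ of $u$ examples from $\theta^*$. Draw $\theta'$ from the posterior given $(S,D)$. Then draw a synthetic set $D'$ of $N'-n$ examples from $\theta'$. The triple $(S,D,D')$ has the law of $N'+u$ real examples.

At a test input, let $P_D$, $P_{D'}$ and $P_{DD'}$ be the Bayesian predictions from $S$ and the indicated sets, treating all examples as real. Define
$$f=\frac{P_{D'}+b/K}{1+b}.$$
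Every entry of $f$ is at least $e^{2-\lambda}$.

**Its loss.** By (2),
$$\Delta_1:=\mathbb E\,\mathrm{KL}(P_{DD'}\|P_{D'})=L_{N'}-L_{N'+u}\le\kappa b\log(2+\lambda^2),$$
$$\Delta_2:=\mathbb E\,\mathrm{KL}(P_{DD'}\|P_D)=L_{n+u}-L_{N'+u}\le\kappa b/\lambda^2 .$$
Since $f\ge P_{D'}/(1+b)$ and $\lambda\ge2$, we have $\mathbb E\,\mathrm{KL}(P_{DD'}\|f)\le\Delta_1+b\le2\kappa b\lambda$.

Given the test input and $(S,D,D')$, the true label has law $P_D$. The expected loss of $f$ is therefore $L_{n+u}+\mathbb E\,\mathrm{KL}(P_D\|f)$. By (9) and Minkowski's inequality, this is at most
$$L_{n+u}+\big(\sqrt{\Delta_1+b}+\sqrt{\lambda\Delta_2}\big)^2=L_{N'}+b+(1+\lambda)\Delta_2+2\sqrt{(\Delta_1+b)\lambda\Delta_2}\le L_{N'}+5\kappa b .$$
On the other hand, (2) gives $L_N-L_{N'}\ge b\log\frac{N'+1}{N+1}\ge5\kappa b$. So the loss of $f$ is at most $L_N$.

**Its information.** Given $S$, the variables $\theta^*,D,D',f$ form a Markov chain. Hence
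$$\mathrm{MI}(\theta^*;f\mid S)\le\mathrm{MI}(D;D'\mid S)=\sum_{k=n}^{N'-1}(L_k-L_{k+u})\le A_{\log}(n,L_N)+N'(L_N-L_{N'+u}).$$
By (2), the last term is at most $\kappa aN'\log((N'+u)/N)$. The ratio $N'/N$ is bounded in terms of $\kappa$, and $b\ge aN/N'$ because $\alpha\le1$. So this term is at most
$$C_\kappa'\,aN\log\big(2+\log(K+K/a)\big).$$
Finally, $n\le N/2$ and (2) imply
$$A_{\log}(n,L_N)=\sum_{k=n+1}^N(k-n)(L_{k-1}-L_k)\ge\gamma N^{-1-\alpha}\sum_{N/2<k\le N}\Big(k-\frac N2\Big)\ge\frac{aN}8 .$$
Combining these estimates proves the theorem. ∎

## F Validity of Constants and Assumptions

In all of these examples, the training set is empty.

**Both constants are optimal.** Let $\theta^*\sim N(0,1)$ and $0<\varepsilon<1$. A representative bias is a coupling of two standard Gaussians, and its error is one minus their correlation. By the maximum entropy bound, the jointly Gaussian coupling has the least information at a given correlation. Also $\ell(s)=1/(1+s)$. Hence
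$$I^{\rm rep}(\varepsilon)=-\tfrac12\log\big(\varepsilon(2-\varepsilon)\big),\qquad A(\varepsilon)=\tfrac12\big(\log(1/\varepsilon)-1+\varepsilon\big).$$
The ratio tends to $1$ as $\varepsilon\to0$, and to $2$ as $\varepsilon\to1$.

**Exceptional hypotheses must be excluded.** Take the hypothesis space $(1-\delta)N(0,\mathrm{Id}_d/d)$, with the remaining mass $\delta$ at the origin. Always selecting the origin gives $I(1/2)\le\log(1/\delta)$. Likewise, for fixed $\varepsilon>1/2$, we have $\tilde I(\varepsilon)\le\log(1/\delta)$ with probability tending to one as $d\to\infty$.

However, $\ell(s)\ge(1-\delta)/(1+s/d)$. So $A(\varepsilon)$ grows at least linearly in $d$ for every fixed $\varepsilon<1-\delta$. Thus no bound $I(\varepsilon)\ge c\,A(c'\varepsilon)$ with $c>0$ and $c'<2$ holds in general.

**The error must be averaged.** Take the $2^d$ parity functions with uniform inputs. Distinct parities disagree with probability $1/2$, so $\tilde I(\varepsilon)=d\log2$ for every $\varepsilon<1/2$. Selecting the target with probability $1-2\varepsilon$, and a random parity otherwise, shows that
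$$A(\varepsilon)\le I^{\rm rep}(\varepsilon)\le(1-2\varepsilon)\,d\log2 .$$
The ratio $\tilde I/A$ is therefore unbounded for single tasks.

**The upper bound in Theorem 3 needs noise.** Take $M$ equally likely inputs with independent $\mathrm{Bernoulli}(\delta)$ labels. For $\eta=0$, we have $\ell_k=2\delta(1-\delta)(1-1/M)^k$, so $A_0\le2\delta M$. Fano's inequality gives $I(\varepsilon)\ge M(h(\delta)-h(\varepsilon))$ for $\varepsilon\le1/2$, where $h$ is the binary entropy. Letting $\varepsilon\to0$ and then $\delta\to0$ makes $I/A_0$ unbounded.
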